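# VARIATIONAL INEQUALITIES WITH POSITIVELY BOUNDED JACOBIANS ON POLYHEDRA AND CONVEX CONES

Claude

*Autonomous unpublished manuscript*

## CHAPTER I

## INTRODUCTION

### I-1. The Variational Inequality Problem

Let $X$ be a closed convex subset of $R^N$, let $W$ map $X$ into $R^N$, and let $q\in R^N$. This paper deals with the problem

(1) find $z\in X$ such that $(W(z)-q)\cdot(y-z)\ge 0$ for all $y\in X$.

When $X$ is a cone, (1) is called a *complementarity problem*. For the nonnegative orthant and $q=0$ it reads

(2) $z\ge0,\qquad W(z)\ge0,\qquad z\cdot W(z)=0.$

Cottle [3, Theorem V-(9)] proved that (2) has a solution if $W$ is continuously differentiable on $R^N$ and all principal minors of its Jacobian matrix stay between two positive constants $\delta$ and $\delta^{-1}$. He called such a Jacobian *positively bounded*. The hypothesis does not imply monotonicity, and it allows both the Jacobian and its inverse to be unbounded.

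Principal minors are the determinants of the Jacobian on the faces of the orthant. The hypothesis therefore makes sense for other convex sets, and we ask on which of them it yields a solution.

### I-2. Results Presented in This Paper

The orthant has been studied thoroughly. Megiddo and Kojima [17] characterized the mappings for which the solution exists and is unique for every $q$, and showed that Cottle's mappings are among them. Kojima and Saigal [15] obtained the same conclusion from positive principal minors and a condition at infinity. Facchinei and Kanzow [6] obtained it for a $P_0$-function plus a positive multiple of the identity, a class which contains Cottle's. For equations in $R^N$, Fujisawa and Kuh [8] had used bounds on ratios of successive minors.

For other sets, determinants on faces appear in Robinson's theorem [19], which settles the *affine* problem on every polyhedron, and in Mas-Colell's univalence theorem [16] for *compact* sets. On symmetric cones they were introduced, for linear mappings, by Gowda, Sznajder, and Tao [11]. Existence theorems for nonlinear mappings on unbounded sets rely on other hypotheses. Examples are strong monotonicity [14], uniform nonsingularity [2], asymptotic homogeneity [10], and norm-coercivity of the normal map [1]; see also [7]. We have found no earlier theorem which deduces solvability of the nonlinear problem on a general polyhedron or cone from bounds on minors alone.

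Chapter II contains the linear algebra. In Chapter III it is used to obtain an a priori bound, by induction on the dimension of a face.

The main theorem, IV-(2), concerns $X=C+K$, where $C$ is compact and convex and $K$ is **any pointed closed convex cone**. One supporting hyperplane is chosen for each nonzero face of $K$. The choice is subject to a uniformity condition which can always be met, and which is automatic for polyhedral, second-order, and semidefinite cones. Let $W$ be continuous on $X$ and differentiable at points of large norm. Suppose that at those points the Jacobian has determinant at least $\delta$ on each face and at most $\delta^{-1}$ on each chosen hyperplane. Then (1) is solvable for every $q$. In fact, only positivity on the faces and a bound on the ratio of the two determinants are needed.

For polyhedra and continuously differentiable mappings, we determine the exact reach of Cottle's hypothesis.

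- Bounds $\delta$ and $\delta^{-1}$ for the determinants on all faces of a polyhedron $X$, holding throughout $X$, guarantee a solution **if, and only if, $X$ contains no two-dimensional plane**. The solution is then unique and locally Lipschitz in $q$. This is IV-(12), a global nonlinear counterpart of Robinson's theorem.
- On a polyhedron containing no line, the upper bound may grow like a continuous nondecreasing function $\Lambda(\|z\|)\ge1$, provided $\int^\infty dr/\Lambda(r)=\infty$. For every such function whose integral converges, existence fails on the orthant in each dimension $N\ge2$. This is IV-(10).

The proofs give no algorithm. On nonpolyhedral cones uniqueness can fail, and we have not decided whether the hyperplanes can be dispensed with when the determinants on the faces are bounded on both sides.

### I-3. Notations and Terminology

The scalar product is $x\cdot y$, the Euclidean norm is $\|x\|$, and $M'$ is the transpose of $M$. From now on, a *cone* is a closed convex cone containing no line. A polyhedron is *pointed* if it contains no line. Convex sets and their faces are understood to be nonempty, and a set counts as a face of itself. A *facet* is a face of codimension one.

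For a convex set $F$, we write $\operatorname{ri}F$ for its relative interior and $L(F)$ for the subspace parallel to its affine hull. We use the standard facts on faces [20, §§18, 19]. In particular, each point of a convex set lies in the relative interior of exactly one face, and each relative boundary point lies in a face of lower dimension.

The dual of a cone $F$ is taken within its span:
$$F^*=\{a\in L(F)\mid a\cdot f\ge0\ \text{ for all } f\in F\}.$$
It is a cone spanning $L(F)$, and $F^{**}=F$. Its relative interior consists of the vectors of $L(F)$ which are positive on $F\setminus\{0\}$. The phrase "$w\le0$ on $F$" means that $w\cdot f\le0$ for all $f\in F$.

Let $P_L$ be the orthogonal projection onto a subspace $L$. For a matrix $M$, let $M_L:L\to L$ be the map $u\mapsto P_LMu$. The *minor of $M$ on $L$* is
$$|M|_L=\det M_L,\qquad |M|_{\{0\}}=1.$$
We abbreviate $M_{L(F)}$ and $|M|_{L(F)}$ to $M_F$ and $|M|_F$. Note that $|M'|_L=|M|_L$.

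Differentiability of $W$ at a point of $X$, continuous or not, refers to an extension of $W$ to a neighborhood of that point. The Jacobian matrix is denoted $J(z)$. Its minors on subspaces of $L(X)$ do not depend on the extension.

Statements and formulas share one numbering in each chapter. A reference to another chapter carries that chapter's numeral.

## CHAPTER II

## MINORS RELATIVE TO A CONE

### II-1. A Theorem on Linear Inequalities

Let $L\subseteq E$ be subspaces, let $L^\perp$ be the orthogonal complement of $L$ in $E$, and let $M_E$ be nonsingular. In an orthonormal basis adapted to $L$, Jacobi's identity for the minors of an inverse gives

(1) $\det\big((M_E^{-1})_{L^\perp}\big)=|M|_L\,/\,|M|_E .$

In particular, if $H$ is a hyperplane of $E$ with unit normal $\nu\in E$,

(2) $\nu\cdot M_E^{-1}\nu=|M|_H\,/\,|M|_E .$

For the orthant, the next statement is Theorem 1 of Gale and Nikaido [9]. Our proof uses the elementary properties of the Brouwer degree [7, §2.1].

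(3) **Theorem.** *Let $F$ be a cone, and let $|M|_G>0$ for every face $G$ of $F$. If $v\in F$ and $Mv\le0$ on $F$, then $v=0$.*

Proof. We use induction on $n=\dim F$. For $n\le1$ the assertion follows from $v\cdot Mv=\|v\|^2|M|_F$. Let $n\ge2$, and put
$$E=L(F),\qquad A=M_E,\qquad T=-A^{-1}F^* .$$
The cone $T$ consists of the vectors $v\in E$ with $Mv\le0$ on $F$. By the inductive hypothesis, it contains no nonzero relative boundary point of $F$. Suppose that it contains a nonzero point of $F$. Since $T\setminus\{0\}$ is convex, and hence connected, it follows that
$$T\setminus\{0\}\subseteq\operatorname{ri}F .$$

Choose a unit vector $d\in\operatorname{ri}F^*$. Put $v=-A^{-1}d\in\operatorname{ri}F$ and $H=E\cap d^\perp$. By (2),
$$|M|_H=-(d\cdot v)\,|M|_F<0 .$$
The set $Q=\{y\in H\mid v+y\in F\}$ is compact and convex, and has $0$ as an interior point in $H$. Let $\Pi$ be the nearest-point projection onto $Q$, and define $g:H\to H$ by
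$$g(y)=y-\Pi(y-M_Hy).$$
Since $g(y)-y$ is bounded, $g$ has degree $1$ on large balls. Near the origin $g(y)=M_Hy$, so the origin is a zero of index $-1$. Hence $g$ has a zero $y\ne0$. This means that $y\in Q$ and
$$M_Hy\cdot(\tilde y-y)\ge0\qquad\text{for all }\tilde y\in Q .$$
As $M_Hy\ne0$, the point $y$ is on the boundary of $Q$. Thus $k=v+y$ is a relative boundary point of $F$, and $d\cdot k=d\cdot v>0$.

The vector $Av=-d$ is orthogonal to $H$. Therefore $Ak\cdot(f-k)\ge0$ for all $f\in F$ with $d\cdot f=d\cdot k$. With $\lambda=(k\cdot Ak)/(d\cdot k)$, this gives
$$Ak-\lambda d\in F^*,\qquad (Ak-\lambda d)\cdot k=0 .$$
If $\lambda>0$, then $Ak\in F^*$, so $-k\in T\setminus\{0\}\subseteq F$. This is impossible, since $F$ contains no line.

If $\lambda\le0$, let $G$ be the proper face with $k\in\operatorname{ri}G$. The vector $Ak-\lambda d$ is nonnegative on $G$ and vanishes at $k$, so it vanishes on $G$. Hence $Mk\le0$ on $G$, contrary to the inductive hypothesis. ∎

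### II-2. Polyhedral Cones

Bounds for the minors of a matrix do not bound its norm. On a polyhedral cone, however, they bound its action on at least one direction.

(4) **Lemma.** *For each nonzero polyhedral cone $Q$ there is a constant $\gamma$ with the following property. If $-1\le|B|_G\le1$ for every face $G$ of $Q$, then $\|B_Qa\|\le\gamma$ for some unit vector $a\in Q$.*

Proof. Let $n=\dim Q$. For $n=1$ take $\gamma=1$. Let $n\ge2$, and assume the lemma in dimension $n-1$. Since $Q$ contains no line, it has facets $G_1,\dots,G_n$ whose unit normals $\nu_1,\dots,\nu_n$ form a basis of $L(Q)$. Let $\gamma_0$ be a constant which serves for all these facets. There are then unit vectors $a_i\in G_i$ with
$$B_Qa_i=t_i\nu_i+b_i,\qquad \|b_i\|\le\gamma_0 .$$

Take determinants in an orthonormal basis of $L(Q)$, and let $\Delta=|\det(\nu_1,\dots,\nu_n)|>0$. Choose $\tau>0$, depending only on $Q$, so large that $\tau^n\Delta>2$ and
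$$|\det(\nu_1+c_1,\dots,\nu_n+c_n)|\ge\Delta/2\qquad\text{whenever all }\|c_i\|\le\gamma_0/\tau .$$
If all $|t_i|$ exceeded $\tau$, then $|\det(B_Qa_1,\dots,B_Qa_n)|$ would exceed $1$. But this number equals $|\det B_Q|\,|\det(a_1,\dots,a_n)|$, which is at most $1$. Hence $\|B_Qa_i\|\le\tau+\gamma_0$ for some $i$. ∎

(5) **Corollary.** *For each nonzero polyhedral cone $F$ there is a constant $\gamma$ with the following property. Suppose that the minors of $M$ on all faces of $F$ are positive, and that $|M|_G\le\omega|M|_{\tilde G}$ whenever $G$ is a facet of a face $\tilde G$ of $F$. Then $\|M_F^{-1}a\|\le\gamma\omega$ for some unit vector $a\in F^*$.*

Proof. Each face of $F^*$ spans the orthogonal complement, in $L(F)$, of some face $G$ of $F$. By (1), the minor of $B=\omega^{-1}M_F^{-1}$ on this complement is
$$\omega^{\dim G-\dim F}\,|M|_G/|M|_F .$$
Joining $G$ to $F$ by a chain of successive facets shows that this positive number is at most $1$. Apply (4) with $Q=F^*$. ∎

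A pointed polyhedron $X$ has the form $C+K$, where $C$ is a polytope and $K$ is the recession cone of $X$. The minors on the faces of $K$ are among those on the faces of $X$:

(6) **Lemma.** *For every face $G$ of $K$, there is a face $F$ of $X$ with $L(F)=L(G)$.*

Proof. Write $X=\{z\mid a_i\cdot z\ge b_i,\ 1\le i\le m\}$, and let $I$ be the set of indices for which $a_i$ vanishes on $G$. Then $L(G)=\{u\mid a_i\cdot u=0,\ i\in I\}$. Among the faces $F$ of $X$ with $F+G\subseteq F$, choose one of least dimension. For $i\in I$, the function $a_i\cdot z$ attains its minimum over $F$ on a face which is again invariant under addition of $G$. By minimality, the function is constant on $F$. Thus $L(F)\subseteq L(G)$. The reverse inclusion follows from $F+G\subseteq F$. ∎

## CHAPTER III

## A PRIORI BOUNDS

### III-1. The Boundedness Theorem

Throughout this chapter, $X=C+K$, where $C$ is compact and convex and $K$ is a cone. The set $X$ is closed, and $X+K\subseteq X$. The mapping $W$ is continuous on $X$.

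(1) **Definition.** A *gauge* for $K$ assigns to each nonzero face $F$ a vector $h_F\in F^*$ and a unit vector $e_F\in F$, with $h_F\cdot e_F=1$. We require that $h_F\cdot f\le\beta\|f\|$ for all $f\in F$, where $\beta$ does not depend on $F$.

Wherever $J(z)_F$ is nonsingular, define $\mu_F(z)\in L(F)$ by

(2) $(J(z)_F)'\,\mu_F(z)=h_F .$

The hypothesis of the next theorem says that this vector does not lie too deep inside $F$. In the proof, the minimization of a penalized function follows the pattern of Ekeland's variational principle [5]. The divergent integral has the same role as in Hadamard's inversion theorem [12].

(3) **Boundedness Theorem.** *Let a gauge and a number $r_0\ge0$ be given. Assume that, at each $z\in X$ with $\|z\|>r_0$, the mapping $W$ is differentiable and $|J(z)|_F>0$ for all faces $F$ of $K$. Assume also that for each $\rho\ge0$ there is a positive continuous function $\omega_\rho$ on $[0,\infty)$, with $\int_0^\infty ds/\omega_\rho(s)=\infty$, such that*

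(4) $\mu_F(x+k)-\omega_\rho(h_F\cdot k)\,e_F\notin F$

*whenever $F$ is a nonzero face, $k\in F$, $x\in X$, $\|x\|\le\rho$, and $\|x+k\|>r_0$.*

*Then for each $\rho$ there is a number $R(\rho)$ such that the conditions*

(5) $x\in X,\quad \|x\|\le\rho,\quad\|q\|\le\rho,\quad k\in F,\quad W(x+k)-q\le0\text{ on }F,$

*for any face $F$ of $K$, imply $\|k\|\le R(\rho)$.*

Proof. Let $R_m(\rho)$ be the supremum of $\|k\|$ over the solutions of (5) with $\dim F\le m$, taken as $0$ if there are none. It is nondecreasing in $\rho$, and $R_0=0$. Assume that $R_{m-1}(\rho)$ is finite for every $\rho$. We prove the same for $R_m$.

Fix $\rho$, vectors $x,q$ as in (5), and a face $F$ of dimension $m$. Drop the subscript from $h_F$ and $e_F$, and consider the closed set
$$Z=\{k\in F\mid W(x+k)-q\le0\text{ on }F\}.$$

*Step 1. It suffices to bound $h\cdot k$ on $Z$.* Given $k\in Z$, let $t$ be the largest number with $k-te\in F$. Then $0\le t\le h\cdot k$, and $k-te$ lies in a face $G$ of $F$ of lower dimension. Write
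$$x+k=(x+te)+(k-te).$$
The first summand belongs to $X$ and has norm at most $\rho+t$. Also $W(x+k)-q\le0$ on $G$. The inductive hypothesis gives

(6) $\|k\|\le h\cdot k+R_{m-1}(\rho+h\cdot k).$

In particular, each set $Z_s=\{k\in Z\mid h\cdot k\le s\}$ is compact.

*Step 2. An auxiliary minimum.* Put
$$\Phi(s)=\int_0^s\frac{dt}{\omega_\rho(t)},\qquad \psi(k)=e\cdot W(x+k)-\Phi(h\cdot k).$$
Let $k_0\in Z$, let $s=h\cdot k_0$, and let $k_1$ minimize $\psi$ on $Z_s$. We claim that
$$\|k_1\|\le r_1,\qquad\text{where}\quad r_1=\max\{R_{m-1}(\rho),\,r_0+\rho\}.$$
Suppose not. Then $k_1\in\operatorname{ri}F$, and $z=x+k_1$ has norm greater than $r_0$. Write $\mu=\mu_F(z)$ and $\omega=\omega_\rho(h\cdot k_1)$. The set
$$D=\{a\in\operatorname{ri}F^*\mid a\cdot e=1\}$$
is nonempty and convex, and its positive multiples are dense in $F^*$.

If $a\cdot\mu\le0$ for all $a\in D$, then $-\mu$ is a nonzero vector of $F$. By (2), it satisfies $J(z)'(-\mu)\le0$ on $F$. This contradicts II-(3), applied to $J(z)'$. If $a\cdot\mu\ge\omega$ for all $a\in D$, then $\mu-\omega e\in F$, which contradicts (4). The values of $a\cdot\mu$ on $D$ form an interval, so some $a\in D$ satisfies
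$$0<a\cdot\mu<\omega .$$

Let $u=(J(z)_F)^{-1}a$. By (2), $h\cdot u=a\cdot\mu>0$. For small $t>0$ we therefore have $k_1-tu\in F$ and $h\cdot(k_1-tu)<s$. Moreover,
$$P_{L(F)}\big(W(z-tu)-q\big)=P_{L(F)}\big(W(z)-q\big)-t\,(a+o(1)).$$
The right side belongs to $-F^*$ for small $t>0$, since $k_1\in Z$ and $a\in\operatorname{ri}F^*$. Hence $k_1-tu\in Z_s$. But
$$\frac{d}{dt}\psi(k_1-tu)\Big|_{t=0}=-e\cdot a+\frac{h\cdot u}{\omega}=-1+\frac{a\cdot\mu}{\omega}<0 .$$
This contradicts the choice of $k_1$ and proves the claim.

*Step 3. The bound.* Let $b$ be the maximum of $\|W\|$ over the points of $X$ of norm at most $\rho+r_1$. Since $k_0\in Z$, we have $e\cdot W(x+k_0)\le e\cdot q\le\rho$. The inequality $\psi(k_1)\le\psi(k_0)$ now yields

(7) $\Phi(h\cdot k_0)\le\rho+b+\Phi(\beta r_1).$

The right side does not depend on $F$, $x$, $q$, or $k_0$, and $\Phi$ increases to infinity. Thus (7) gives a uniform bound for $h\cdot k_0$, and (6) gives one for $\|k_0\|$. This completes the induction. Take $R=R_N$. ∎

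### III-2. Existence of Solutions

We pass from bounds to solutions by truncating the set, as in Eaves [4]. We use the theorem of Hartman and Stampacchia [13]: problem I-(1) is solvable when the set is compact and convex and the mapping is continuous.

(8) **Existence Theorem.** *Under the hypotheses of (3), problem I-(1) has a solution for every $q$. The solutions belonging to any bounded set of vectors $q$ form a bounded set.*

Proof. Let $\rho$ bound $\|q\|$ and the norms of the points of $C$. Choose a unit vector $d$ which is positive on $K\setminus\{0\}$, and put
$$K_1=\{k\in K\mid d\cdot k\le R(\rho)+1\}.$$
The problem on the compact convex set $C+K_1$ has a solution $z=x+k$, with $x\in C$ and $k\in K_1$. Let $F$ be the face of $K$ with $k\in\operatorname{ri}F$. For $f\in F$ and small $t>0$, the point $k-tf$ is in $K_1$. Testing with $y=z-tf$ shows that $W(z)-q\le0$ on $F$. By (3), $\|k\|\le R(\rho)$.

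Consequently $d\cdot k<R(\rho)+1$. For any $y\in X$, the point $z+t(y-z)$ then lies in $C+K_1$ when $t>0$ is small. Hence $z$ solves the problem on $X$.

Finally, the test with $y=z-tf$ applies to every solution on $X$. It shows that each has norm at most $\rho+R(\rho)$. ∎

## CHAPTER IV

## POSITIVELY BOUNDED JACOBIANS

### IV-1. The Main Theorem

Cottle's examples [3, §V-1] show that positivity of the minors is not enough for existence. Some restriction on the set is needed as well. Let
$$X=\{z\in R^2\mid z_1>0,\ z_1z_2\ge1\},\qquad W(z)=(z_1,\ z_2+z_1^3),\qquad q=0 .$$
The recession cone of $X$ is the orthant, and all principal minors of $J$ equal $1$. No interior point is a solution, since $W_1>0$. At a boundary solution, $W(z)$ would be proportional to $(z_2,z_1)$, so that $z_1W_1=z_2W_2$. But on the boundary $z_2W_2=z_2^2+z_1W_1$. Thus there is no solution.

For this reason we keep the assumption that $X$ is the sum of a compact convex set and a cone. It covers all cones and all pointed polyhedra.

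A face of a general cone need not have a facet. Its place will be taken by a supporting hyperplane.

(1) **Definition.** For each nonzero face $F$ of a cone $K$, choose a unit vector $\nu_F\in F^*$, and put
$$H_F=L(F)\cap\nu_F^\perp,\qquad \theta_F=\max\{\nu_F\cdot f\mid f\in F,\ \|f\|=1\}>0 .$$
The hyperplanes $H_F$ form an *admissible system* if $\inf_F\theta_F>0$.

Every cone has an admissible system. Take a vector $d$ which is positive on $K\setminus\{0\}$, and let $\nu_F$ be the normalized projection of $d$ onto $L(F)$. If the faces of $K$ fall into finitely many congruence classes, then every system is admissible, by compactness of the set of unit vectors in $F^*$. This is the case for polyhedral cones, second-order cones, cones of positive semi-definite matrices, and their finite products.

A *growth function* will mean a positive, continuous, nondecreasing function $\omega$ on $[0,\infty)$ with $\int_0^\infty dr/\omega(r)=\infty$. Positive constants are examples, and so is $(r+2)\log(r+2)$.

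(2) **Main Theorem.** *Let $X=C+K$, where $C$ is compact and convex and $K$ is a pointed closed convex cone. Let $\{H_F\}$ be an admissible system, let $\omega$ be a growth function, and let $W:X\to R^N$ be continuous. Suppose that, at every $z\in X$ outside some bounded set, $W$ is differentiable and*

(3) $|J(z)|_F>0,\qquad |J(z)|_{H_F}\le\omega(|\nu_F\cdot z|)\;|J(z)|_F$

*for every nonzero face $F$ of $K$. Then I-(1) has a solution for every $q$, and the solutions remain bounded when $q$ does.*

Proof. Let $e_F$ attain the maximum which defines $\theta_F$, and put $h_F=\nu_F/\theta_F$. This is a gauge with $\beta=1$. Let $\theta>0$ be a lower bound for all $\theta_F$.

Consider a point $z=x+k$ at which (3) holds, with $x\in X$, $\|x\|\le\rho$, and $k\in F$. Since $\theta_F\le1$, we have $|\nu_F\cdot z|\le\rho+h_F\cdot k$. By III-(2), II-(2), and (3),
$$h_F\cdot\mu_F(z)=h_F\cdot(J(z)_F)^{-1}h_F=\frac{|J(z)|_{H_F}}{\theta_F^2\,|J(z)|_F}\le\theta^{-2}\,\omega(\rho+h_F\cdot k).$$
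Put $\omega_\rho(s)=2\theta^{-2}\omega(\rho+s)$. Then $h_F$ is negative at $\mu_F(z)-\omega_\rho(h_F\cdot k)e_F$, so this vector is not in $F$. Thus III-(4) holds, and III-(8) applies. ∎

(4) **Corollary.** *The conclusion of (2) holds if (3) is replaced by*
$$|J(z)|_F\ge\delta,\qquad |J(z)|_{H_F}\le\delta^{-1},$$
*where $\delta$ is a positive constant.*

Proof. Take $\omega=\delta^{-2}$. ∎

(5) **Remark.** For the orthant, let $H_F$ be obtained by deleting one coordinate from $L(F)$. Then (4) contains Cottle's theorem. In general, the minors on the hyperplanes need not be positive or bounded below.

Uniqueness cannot be added to the conclusion. Let $X$ be the cone $z_1\ge(z_2^2+z_3^2)^{1/2}$, and let $W(z)=(2z_1,-z_2,-z_3)$. The minor is $1/2$ on each extreme ray, $2$ on $X$, and $1$ on the plane $z_1=0$. Thus (4) applies. For $q=(2,0,0)$, the point $(1,0,0)$ and all the points $(2,2\cos t,2\sin t)$ are solutions.

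### IV-2. Polyhedral Sets

In (3), growth is allowed only with the distance from a hyperplane. When $K$ is polyhedral and all facets are taken into account, it may be allowed with the norm of $z$.

(6) **Theorem.** *Let $X=C+K$, where $C$ is compact and convex and $K$ is a pointed polyhedral cone. Let $\omega$ be a growth function, and let $W$ be continuous on $X$. Suppose that, at every $z\in X$ outside some bounded set, $W$ is differentiable and*
$$|J(z)|_F>0,\qquad |J(z)|_G\le\omega(\|z\|)\,|J(z)|_F$$
*for every nonzero face $F$ of $K$ and every facet $G$ of $F$. Then the conclusion of (2) holds.*

Proof. Choose a unit vector $e_F\in\operatorname{ri}F$ and a vector $h_F\in\operatorname{ri}F^*$ with $h_F\cdot e_F=1$. There are finitely many faces, so this is a gauge. For the same reason, there is a number $\kappa$ which exceeds the constants of II-(5) for all nonzero faces and satisfies
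$$\|h_F\|\le\kappa,\qquad \|k\|\le\kappa\,h_F\cdot k\quad(k\in F),\qquad \|a\|\le\kappa\,a\cdot e_F\quad(a\in F^*).$$

Let $z=x+k$ be a point at which the hypotheses hold, with $x\in X$, $\|x\|\le\rho$, and $k\in F$. By II-(5), there is a unit vector $a\in F^*$ such that
$$a\cdot\mu_F(z)=h_F\cdot(J(z)_F)^{-1}a\le\kappa^2\omega(\|z\|)\le\kappa^3\,\omega(\rho+\kappa\,h_F\cdot k)\;a\cdot e_F .$$
Hence III-(4) holds with $\omega_\rho(s)=2\kappa^3\omega(\rho+\kappa s)$, and III-(8) applies. ∎

(7) **Remark.** The integral condition in (6) is sharp for every $K\ne\{0\}$. Suppose that $\omega$ is positive, continuous, and nondecreasing, but $c=\int_0^\infty dr/\omega(r)$ is finite. Put
$$W(z)=\frac{z}{\|z\|}\int_0^{\|z\|}\frac{dr}{\omega(r)},\qquad W(0)=0.$$
The Jacobian is symmetric, with eigenvalues at least $1/\omega(\|z\|)$. By II-(2), the inequalities in (6) hold. Let $e\in K$ be a unit vector and $q=ce$. Then $(W(z)-q)\cdot e<0$ everywhere, so I-(1) is violated by $y=z+e$.

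To obtain uniqueness, we use a known local result.

(8) **Theorem (Robinson).** *Let $X$ be a polyhedron, let $W$ be continuously differentiable on $X$, and let $\bar z$ solve I-(1) for $q=\bar q$. Suppose that $|J(\bar z)|_F>0$ for every face $F$ of $X$ containing $\bar z$. Then there are open neighborhoods $U$ of $\bar z$ and $V$ of $\bar q$ such that, for $q\in V$, exactly one solution lies in $U$. This solution is a Lipschitz function of $q$.*

Indeed, near $\bar z$ the set $X$ coincides with $\bar z+T$, where $T$ is its tangent cone. The faces of $T$ are parallel to the faces of $X$ through $\bar z$. By the coherent orientation theorem [19], the linearized problem on $\bar z+T$ has a unique solution, Lipschitz in $q$. This is strong regularity in the sense of [18], and (8) follows from the implicit function theorem of that paper.

(9) **Uniqueness Theorem.** *Let $X$ be a pointed polyhedron, and let $W$ be continuously differentiable on $X$ and satisfy the hypotheses of (2) or (6). Suppose also that $|J(z)|_F>0$ whenever $F$ is a face of $X$ and $z\in F$. Then I-(1) has exactly one solution for every $q$, and this solution is locally Lipschitz in $q$.*

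Proof. Let $\Gamma$ be the closed set of pairs $(z,q)$ such that $z$ solves I-(1). If $\Pi$ is the nearest-point projection onto $X$, then $\Gamma$ is the image of $R^N$ under
$$y\mapsto\big(\Pi y,\ W(\Pi y)+y-\Pi y\big).$$
Thus $\Gamma$ is connected. The map $(z,q)\mapsto q$ from $\Gamma$ to $R^N$ is a local homeomorphism by (8). It is proper by the boundedness assertion of (2) or (6). Hence it is a covering map. Since $R^N$ is simply connected, it is a homeomorphism. The Lipschitz property follows from (8). ∎

We can now say exactly how far Cottle's upper bound may be raised.

(10) **Theorem.** *Let $\Lambda\ge1$ be a continuous nondecreasing function on $[0,\infty)$.*

*(a) Suppose that $\int_0^\infty dr/\Lambda(r)=\infty$. Let $X$ be a pointed polyhedron, and let $W$ be continuously differentiable on $X$. If, for some $\delta>0$,*
$$\delta\le|J(z)|_F\le\delta^{-1}\Lambda(\|z\|)$$
*for all $z\in X$ and all faces $F$ of $X$, then the conclusion of (9) holds.*

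*(b) Suppose that the integral converges and $N\ge2$. Then there is a continuously differentiable $W:R^N\to R^N$, with all principal minors of $J(z)$ between $1$ and $3\Lambda(\|z\|)$, for which I-(2) has no solution.*

Proof. For (a), Lemma II-(6) transfers the bounds to the faces of the recession cone. The hypotheses of (6) then hold with $\omega=\delta^{-2}\Lambda$, and (9) applies.

For (b), put
$$f(t)=\int_0^t\Lambda(|s|)\,ds,\qquad g(t)=\int_t^\infty\frac{ds}{\Lambda(|s|)}>0 ,$$
and define
$$W_1=f(z_1)-f(z_2)-g(z_1),\qquad W_2=f(z_2)-f(z_1)-g(z_2),\qquad W_i=z_i\quad(i\ge3).$$
With $\lambda_i=\Lambda(|z_i|)$, the leading block of $J$ is
$$\begin{pmatrix}\lambda_1+\lambda_1^{-1}&-\lambda_2\\-\lambda_1&\lambda_2+\lambda_2^{-1}\end{pmatrix}.$$
Its determinant is $\lambda_1/\lambda_2+\lambda_2/\lambda_1+1/(\lambda_1\lambda_2)$. Since $1\le\lambda_i\le\Lambda(\|z\|)$, all principal minors have the stated bounds. But $W_1+W_2<0$ everywhere, so $W(z)\ge0$ is impossible. ∎

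It remains to consider polyhedra which contain lines.

(11) **Definition.** A continuously differentiable mapping has a *positively bounded Jacobian on the polyhedron $X$* if there is a $\delta>0$ such that $\delta\le|J(z)|_F\le\delta^{-1}$ for all $z\in X$ and all faces $F$ of $X$.

For the orthant this is Cottle's condition, imposed only at nonnegative points.

(12) **Theorem.** *For a polyhedron $X$, the following statements are equivalent.*

*(a) $X$ contains no two-dimensional plane.*

*(b) For every mapping with a positively bounded Jacobian on $X$, problem I-(1) with $q=0$ has a solution.*

*(c) For every such mapping and every $q$, problem I-(1) has exactly one solution, and it is locally Lipschitz in $q$.*

Proof. Clearly (c) implies (b).

Suppose that (a) fails. After an orthogonal change of coordinates, $X=R^2\times Y$. Let
$$W(s,t,y)=(\exp s,\ t\exp(-s),\ y).$$
Every face of $X$ has $R^2$ as a factor, and the minor on it is $1$. A solution with $q=0$ would satisfy $\exp s=0$. Thus (b) fails.

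Now assume (a). If $X$ is pointed, (c) follows from (10) with $\Lambda=1$. Otherwise we may take $X=R\times Y$ with $Y$ pointed, and we eliminate the free variable by a principal pivot, as in [3, §IV-3].

Write $z=(t,y)$, $W=(W_1,\bar W)$, and $q=(q_1,\bar q)$. Since $Y$ has a vertex, $X$ has a face parallel to the $t$-axis. Hence $\delta\le\partial W_1/\partial t\le\delta^{-1}$ on $X$. For each $y\in Y$, the equation $W_1(t,y)=q_1$ therefore has a unique solution $t=\tau(y)$. By the implicit function theorem, $\tau$ is continuously differentiable.

Problem I-(1) is equivalent to $t=\tau(y)$ together with the problem on $Y$ for the mapping $\bar W(\tau(y),y)$ and the vector $\bar q$. The Jacobian of this mapping is the Schur complement of $\partial W_1/\partial t$ in $J$. Its minor on a face $F$ of $Y$ is
$$|J|_{R\times F}\,\big/\,(\partial W_1/\partial t),$$
which lies between $\delta^2$ and $\delta^{-2}$. The pointed case gives exactly one solution. Local Lipschitz dependence on $q$ follows from (8), applied to $X$. ∎

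(13) **Remark.** The following example shows why the reduction to [6], which is available on the orthant, does not prove (12). Let $K$ be generated by the coordinate vectors $e_1,e_2,e_3$ of $R^3$ and by $v=(1,-1,1)$. It is a cone over a parallelogram. For any continuously differentiable $\varphi$, put
$$W(z)=\big(z_1,\ \ \varphi(z_1)+z_2+z_3,\ \ \varphi(z_1)+z_3\big).$$
The minors on the rays through $e_1,e_2,e_3,v$ are $1,1,1,2/3$. On the faces spanned by $(e_1,e_2)$, $(e_2,e_3)$, $(e_3,v)$, $(v,e_1)$ they are $1,1,1,1/2$. On $K$ the minor is $1$. Thus the Jacobian is positively bounded on $K$.

Take $\varphi(t)=-t^3$. Then $J$ and $J^{-1}$ are unbounded, and $z\cdot W(z)\to-\infty$ along the ray $z=(t,t,0)$, $t\ge0$. The minor of $J-\varepsilon I$ on the face spanned by $e_3$ and $v$ is
$$\tfrac12\big[(1-\varepsilon)(2-3\varepsilon)+\varepsilon\,(1-\varepsilon-3z_1^2)\big].$$
For every $\varepsilon>0$, this is negative when $z_1$ is large. So no positive multiple of the identity can be split off from $W$ while the minors on the faces remain nonnegative.

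### IV-3. An Application of the Main Theorem

Cottle applied his theorem to saddle-points on orthants [3, §V-3]. We obtain a corresponding result for games with any number of players and polyhedral strategy sets.

Let player $i$, for $1\le i\le m$, choose a vector $z^i$ in a pointed polyhedron $X_i$. His cost $c_i$ is twice continuously differentiable on a neighborhood of $X=X_1\times\cdots\times X_m$. Write $\nabla_i$ for differentiation with respect to $z^i$.

(14) **Theorem.** *If $W=(\nabla_1c_1,\dots,\nabla_mc_m)$ has a positively bounded Jacobian on $X$, then the game has exactly one Nash equilibrium.*

Proof. Fix $i$, and choose a chain of faces of $X_i$ containing one face of each dimension, beginning with a vertex. The product of any of these faces with vertices of the other strategy sets is a face of $X$. Hence the symmetric matrix $\nabla_{ii}c_i(z)$ has positive minors on a complete flag of subspaces of $L(X_i)$. By Sylvester's criterion, it is positive definite on $L(X_i)$ for every $z\in X$.

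Each cost is therefore convex in its player's own variable. The Nash equilibria are then precisely the solutions of I-(1) with $q=0$. By (12), there is exactly one. ∎

## BIBLIOGRAPHY

1. S. Arefizadeh and A. Nedić, Existence of solutions for non-monotone variational inequalities and implications for games, J. Optim. Theory Appl. 210 (2026), article 23; arXiv:2512.16141.

2. C. B. Chua and P. Yi, A continuation method for nonlinear complementarity problems over symmetric cones, SIAM J. Optim. 20 (2010), 2560–2583.

3. R. W. Cottle, Nonlinear programs with positively bounded Jacobians, Report ORC 64-12 (RR), University of California, Berkeley, 1964; journal version, SIAM J. Appl. Math. 14 (1966), 147–158. References are to the report.

4. B. C. Eaves, On the basic theorem of complementarity, Math. Programming 1 (1971), 68–75.

5. I. Ekeland, On the variational principle, J. Math. Anal. Appl. 47 (1974), 324–353.

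6. F. Facchinei and C. Kanzow, Beyond monotonicity in regularization methods for nonlinear complementarity problems, SIAM J. Control Optim. 37 (1999), 1150–1161.

7. F. Facchinei and J.-S. Pang, Finite-Dimensional Variational Inequalities and Complementarity Problems, Springer, New York, 2003.

8. T. Fujisawa and E. S. Kuh, Some results on existence and uniqueness of solutions of nonlinear networks, IEEE Trans. Circuit Theory 18 (1971), 501–506.

9. D. Gale and H. Nikaido, The Jacobian matrix and global univalence of mappings, Math. Ann. 159 (1965), 81–93.

10. M. S. Gowda and D. Sossa, Weakly homogeneous variational inequalities and solvability of nonlinear equations over cones, Math. Programming 177 (2019), 149–171.

11. M. S. Gowda, R. Sznajder, and J. Tao, Some P-properties for linear transformations on Euclidean Jordan algebras, Linear Algebra Appl. 393 (2004), 203–232.

12. J. Hadamard, Sur les transformations ponctuelles, Bull. Soc. Math. France 34 (1906), 71–84.

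13. P. Hartman and G. Stampacchia, On some non-linear elliptic differential-functional equations, Acta Math. 115 (1966), 271–310.

14. S. Karamardian, Generalized complementarity problem, J. Optim. Theory Appl. 8 (1971), 161–168.

15. M. Kojima and R. Saigal, On the number of solutions to a class of complementarity problems, Math. Programming 21 (1981), 190–203.

16. A. Mas-Colell, Homeomorphisms of compact, convex sets and the Jacobian matrix, SIAM J. Math. Anal. 10 (1979), 1105–1109.

17. N. Megiddo and M. Kojima, On the existence and uniqueness of solutions in nonlinear complementarity theory, Math. Programming 12 (1977), 110–130.

18. S. M. Robinson, Strongly regular generalized equations, Math. Oper. Res. 5 (1980), 43–62.

19. S. M. Robinson, Normal maps induced by linear transformations, Math. Oper. Res. 17 (1992), 691–714.

20. R. T. Rockafellar, Convex Analysis, Princeton University Press, Princeton, New Jersey, 1970.
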